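# The Gradient Complexity of Online Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier deployed on an unlabeled stream has to follow class proportions that change over time. For convex losses, Bai et al. (2022) achieved dynamic regret $O(V_T^{1/3}T^{2/3})$, where $V_T$ is the total variation of the class priors. Their method queries gradients of the offline class risks in every round. In this paper, we determine how many queries are needed. For every fixed number $K$ of classes, we find the minimax regret, up to a constant factor, as a joint function of the horizon, the variation, the batch size and the query budget. For $V_T=1$, regret $O(T^{2/3})$ takes $\Theta(T^{1-2^{1-K}/3})$ queries. With $T$ queries and large batches, the optimal regret is $T^{3/5},T^{7/11},T^{15/23},\dots$ for $K=2,3,4,\dots$. The lower bounds behind these exponents hold even for randomized learners who know every prior in advance. The exponents come from a geometric theorem: any path of priors can be served to accuracy $\epsilon$ by $O((1+V_T/\epsilon)^{1-2^{1-K}})$ models, and this exponent is sharp.

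## 1 Introduction

A model that stays in service for a long time rarely sees the class proportions it was trained on. A diagnostic classifier, for example, meets the same diseases with the same symptoms all year. Their prevalence moves with the seasons, and confirmed labels arrive too late to help. This setting is called *online label shift* (OLaS) [1, 2]. Because the stream is unlabeled, a learner who wants to refit the model must return to the labeled offline data. Each gradient of the current risk is a weighted sum of $K$ class gradients and costs a pass over that data.

This leads to the question studied here: what is the best dynamic regret achievable with a given number of gradient queries? Unlabeled data can tell the learner what the current prior is. Finding a good model for that prior still requires optimization.

Wu et al. [1] proved static regret bounds for OLaS. Bai et al. [2] combined black box shift estimation [3] with an ensemble of gradient methods. Their algorithm ATLAS has dynamic regret $O(V_T^{1/3}T^{2/3})$ and makes $\Theta(T\log T)$ queries. Their second algorithm, ATLAS-ADA, does better when it has good hints about the prior, but it solves a convex program exactly in every round. Baby et al. [4] later proved a lower bound of order $V_T^{1/3}T^{2/3}$ for one sample per round, and Zhao et al. [5] gave ensemble methods that use one gradient and one function value per round. These results leave open whether a query per round is necessary, and how much large batches or accurate hints can help at that cost.

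In this paper, we answer both questions. With $n$ unlabeled samples per round, $Q$ queries in total and variation at most $V\le 1$, we prove that the minimax regret is of order
$$
1+\sqrt{\frac Tn}+\Big(\frac{VT^2}{n}\Big)^{1/3}+\frac{T}{\sqrt Q}+T\Big(\frac{V^{\beta}}{Q}\Big)^{1/(2+\beta)},\qquad \beta=1-2^{1-K}. \tag{1}
$$
Theorem 4 gives the rate for every $V\le T$. For fixed $K$ and constant $V$, the guarantee of ATLAS can therefore be met with polynomially fewer queries. With large batches, it can instead be improved polynomially at the same cost.

The lower bound also limits such improvements. Once $K\ge \log_2\log_2T+2$, the query count of ATLAS is optimal up to logarithmic factors. For every $K$, the exact minimization in ATLAS-ADA cannot be replaced by polylogarithmically many gradient steps without losing its guarantee.

**Technical Contribution.** First, the usual analysis cuts the path of priors into about $V_T/\epsilon$ pieces and uses one comparator per piece [2, 6]. We show that $(1+V_T/\epsilon)^\beta$ models suffice, by a volume argument at a sequence of repeatedly squared scales (Remark 2). Second, a learner cannot cheaply test whether its stored models are good for the current prior. We avoid the test by training on randomly chosen rounds (Remark 3). Third, we construct a path through a highly uneven grid and hide an independent optimization problem at each grid point. A query makes only constant expected progress on all these problems together (Section 3.3).

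## 2 Problem Formulation

We use the convex setting of [2] with $K\ge2$ classes, and write $k=K-1$ and $\beta=1-2^{-k}$.

**Problem Setup.** The class-conditional distributions $\mathcal D(\cdot\mid y)$ are fixed. The priors $\mu_1,\dots,\mu_T$ lie in the simplex $\Delta_K$ and are chosen before the game. Their variation is $V_T=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_1$. A model $w\in\mathcal W$ has class risks and risk vector
$$
R^y(w)=\mathbb E_{x\sim\mathcal D(\cdot\mid y)}[\ell(f(w,x),y)],\qquad r(w)=(R^1(w),\dots,R^K(w)).
$$
In round $t$, the learner chooses $w_t$ and then receives $n$ independent unlabeled samples from the mixture with prior $\mu_t$.

**Assumption 1.** The set $\mathcal W$ is compact and convex, has Euclidean diameter at most $1$, and may have any finite dimension. The loss is convex in $w$, takes values in $[0,1]$, and has subgradients of norm at most $1$. The learner has an initial classifier $f_0$ and knows its confusion matrix $[C_{f_0}]_{ij}=\Pr[f_0(x)=i\mid y=j]$, whose least singular value is at least $\sigma\in(0,1]$.

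The learner accesses the class risks only through queries. A *query* at $w\in\mathcal W$ returns the value and a subgradient, of norm at most $1$, of each of the $K$ class risks. The choice of subgradients is part of the instance. As in the regret theorems of [2], the offline sample is taken to be large enough that these answers are exact. The learner may make $Q\ge1$ queries in total, at any times, and all other computation is free.

**Performance Measure.** The excess risk of $w$ under $\mu$ and the dynamic regret are
$$
\operatorname{ex}(w,\mu)=\max_{w'\in\mathcal W}\langle\mu,r(w)-r(w')\rangle,\qquad \mathrm{Reg}_T=\sum_{t=1}^T\operatorname{ex}(w_t,\mu_t).
$$
The excess risk lies in $[0,1]$ and is $1$-Lipschitz in $\mu$ for the $\ell_1$ norm. Let $\mathfrak R(T,V,n,Q)$ be the infimum, over randomized learners, of the worst expected regret over instances satisfying Assumption 1 and $V_T\le V$. Unless stated otherwise, hidden constants depend only on $K$ and $\sigma$.

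**Remark 1 (Queries in earlier methods).** The risk estimator of [2] is a linear combination of the class risks, so one query gives its value and gradient. Each of the $\Theta(\log T)$ base-learners of ATLAS makes one query per round. Reweighting methods [1, 4] need no such queries, but they compete with reweightings of the initial classifier rather than with the best model in $\mathcal W$.

## 3 Proposed Approach

We first count the models that a path of priors can require. We then give an algorithm that finds them online, and finally prove a matching lower bound.

### 3.1 Counting Models along a Path of Priors

For $V\ge0$ and $0<\epsilon\le1$, define
$$
M_K(V,\epsilon)=\min_{j\in\{0,\dots,k\}}\Big(1+\frac V\epsilon\Big)^{1-2^{-j}}\epsilon^{-(k-j)/2^{j+1}}. \tag{2}
$$
The term $j=k$ is $(1+V/\epsilon)^\beta$. It is the minimum, up to a constant, when $V\le1$ (Lemma 2). The other terms apply to longer paths, which begin to fill the simplex.

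**Theorem 1.** *Let $0<\epsilon\le1$, and let $\nu_1,\dots,\nu_m$ be priors taken from $\{\mu_1,\dots,\mu_T\}$ in any order. Suppose that $w^1,\dots,w^m\in\mathcal W$ satisfy*
$$
\operatorname{ex}(w^a,\nu_a)\le\epsilon\ \text{ for all }a,\qquad \operatorname{ex}(w^a,\nu_b)>16K\epsilon\ \text{ for all }a<b.
$$
*Then $m=O(M_K(V_T,\epsilon))$.*

The proof is in Appendix C. To obtain a cover, walk along the path and store an optimal model whenever no stored model has excess risk at most $\epsilon$. By Theorem 1 at accuracy $\epsilon/(16K)$, only $O(M_K(V_T,\epsilon))$ models are stored. Appendix E.4 shows that this many can be necessary.

**Remark 2 (Origin of the exponent).** Informally, suppose each model is good on a box of priors with sides $\epsilon n_1\le\dots\le\epsilon n_k$. Since risks are bounded, only about $n_l$ such boxes can be lined up in direction $l$. A path crosses boxes along their short side at cost $\epsilon n_1$ each. It must also step in direction $l$ once in every $n_1\cdots n_{l-1}$ boxes. These costs balance when $n_{l+1}=n_l^2$. The path then meets $n_1^{2^k-1}$ boxes and has length about $\epsilon n_1^{2^k}$. A cubic grid gives only the exponent $1-1/K$, which is smaller than $\beta$ for $K\ge3$.

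### 3.2 Adapting to Label Shift under a Query Budget

Training one model to accuracy $\epsilon$ takes about $\epsilon^{-2}$ queries. We therefore define $\alpha_K(V,Q)$ as the unique $\alpha\in(0,1]$ such that
$$
M_K(V,\alpha)=Q\alpha^2. \tag{3}
$$
For $V\le1$, Lemma 2 gives $\alpha_K(V,Q)\asymp Q^{-1/2}+(V^\beta/Q)^{1/(2+\beta)}$.

Our algorithm STAR (Sample, Train And Reuse) attains this accuracy. Like ATLAS-ADA, it receives a *hint prior* $h_t\in\Delta_K$ before round $t$. It runs $I$ base-learners, which add models to a shared pool.

**Base-algorithm.** Base-learner $i\in\{1,\dots,I\}$ has budget $Q_i$ and trains to accuracy $2^{-i}$.

1. Cut the horizon into epochs of $b_i=\lceil 4^iT/Q_i\rceil$ rounds.
2. At the end of each complete epoch, draw one of its rounds $t$ uniformly at random.
3. During the next epoch, run $4^i$ steps of projected subgradient descent on $w\mapsto\langle h_t,r(w)\rangle$, with step size $2^{-i}$.
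4. At the end of that epoch, add the best queried iterate and its risk vector to the pool.

**Meta-algorithm.** In round $t$, play a model in the pool that minimizes $\langle h_t,r(w)\rangle$. If the pool is empty, play any model. This step uses no queries.

**Theorem 2.** *Let the hint priors be independent of the random draws of STAR. Given $V\ge V_T$, set $I=\lfloor\log_2(1/\alpha_K(V,Q))\rfloor$ and $Q_i=2^{(i-I)/2}Q/4$. Then STAR makes at most $Q$ queries, and*
$$
\mathbb E[\mathrm{Reg}_T]=O\Big(1+V+\sum_{t=1}^T\mathbb E\|h_t-\mu_t\|_1+T\alpha_K(V,Q)\Big).
$$
*If $V_T$ is unknown, set $I=\lceil\log_4(2Q)\rceil$ and $Q_i=Q/I$. The same conclusions then hold with $V=V_T$ and the last term multiplied by $\sqrt{\log(2Q)}$.*

The proof is in Appendix D.1. If each run is spread evenly over its epoch, no round uses more than $Q/T+I$ queries.

**Remark 3 (Training without testing).** STAR never checks whether a new model is needed. If the pool is poor on a fraction of an epoch, the sampled round falls in that fraction with the corresponding probability. Theorem 1 limits how often this can happen. It is applied to the true priors, so the hints themselves may have arbitrarily large variation.

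Standard window averages provide suitable hints. Write
$$
\mathrm{Stat}(T,V,n)=1+V+\sqrt{T/n}+(VT^2/n)^{1/3}.
$$

**Lemma 1.** *Given $V\ge V_T$, one can compute hints from past unlabeled batches, without queries, such that $\sum_t\mathbb E\|h_t-\mu_t\|_1=O(\mathrm{Stat}(T,V,n))$. Without knowing $V_T$, one can achieve $O(\mathrm{Stat}(T,V_T,n)\sqrt{\log(2T)})$.*

### 3.3 Matching Lower Bound

One might hope that queries spent on one prior also help with its neighbors, since their risks differ only slightly. In the worst case, this saves at most a constant factor.

**Theorem 3.** *Suppose that $T\alpha_K(V,Q)\ge1+V$. There is a sequence of priors with $V_T\le V$ for which the following holds. Every randomized learner with $Q$ queries, even one given the sequence in advance, has expected regret $\Omega(T\alpha_K(V,Q))$ on some instance satisfying Assumption 1 whose confusion matrix is the identity.*

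The hard instance has parameters $(u,v)$. Up to scaling, its class risks are $F(u,v)-u_y$, where $u_K=0$ and $F$ is a maximum of affine functions. The priors traverse the grid of Remark 2. Through the few coordinates $u$, each prior selects its own block of affine pieces. Each block depends on about $\epsilon^{-2}$ hidden signs, and a good model for that prior must match all of them. A query reveals at most two new signs in expectation. The details are in Appendix E.

Combining these results with the usual testing argument gives the minimax rate.

**Theorem 4.** *Fix $K\ge2$ and $\sigma\in(0,1]$. For all integers $T,n,Q\ge1$ and all $0\le V\le T$,*
$$
\mathfrak R(T,V,n,Q)\asymp \mathrm{Stat}(T,V,n)+T\alpha_K(V,Q).
$$
*In particular, the rate is (1) when $V\le1$.*

**Remark 4 (Cost of the implicit update).** Theorem 3 of [2] bounds the regret of ATLAS-ADA by $O((V_TG_TT)^{1/3})$. Here $G_T$ is the cumulative squared discrepancy between the gradients of the hints and those of the risk estimators. On our hard instances, perfect hints give $G_T=O(T/n)$. For $V=1$ and $n\le T$, their bound is then $O(T^{2/3}n^{-1/3})$. By our Theorem 3, attaining it requires $\Omega((nT)^{1-2^{1-K}/3})$ queries. For $K=2$ and $n=T$, this is $\Omega(T^{2/3})$ queries per round on average.

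## 4 Illustrations

This section evaluates the rates in several regimes. All entries are consequences of the theorems; we report no experiments.

**Constant Variation.** Table 1 lists the optimal orders for $V=1$. The last row is the batch size beyond which more unlabeled data no longer improve the rate of a learner with $T$ queries.

*Table 1: Tight worst-case orders for $V=1$.*

| | $K=2$ | $K=3$ | $K=4$ | General $K$ |
|---|---|---|---|---|
| Models for accuracy $\epsilon$ | $\epsilon^{-1/2}$ | $\epsilon^{-3/4}$ | $\epsilon^{-7/8}$ | $\epsilon^{-(1-2^{1-K})}$ |
| Queries for regret $O(T^{2/3})$ | $T^{5/6}$ | $T^{11/12}$ | $T^{23/24}$ | $T^{1-2^{1-K}/3}$ |
| Regret with $Q=T$ and large $n$ | $T^{3/5}$ | $T^{7/11}$ | $T^{15/23}$ | $T^{(2^K-1)/(3\cdot2^{K-1}-1)}$ |
| Largest useful $n$ when $Q=T$ | $T^{1/5}$ | $T^{1/11}$ | $T^{1/23}$ | $T^{1/(3\cdot2^{K-1}-1)}$ |

**Many Classes.** The saving shrinks quickly with $K$. If $K\ge\log_2\log_2T+2$ and $V=1$, regret $T^{2/3}(\log T)^{O(1)}$ requires $T/(\log T)^{O(1)}$ queries, with constants independent of $K$ (Appendix E.4).

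**Shifts along a Segment.** The simulated shifts in [2] all mix two fixed priors. The proof of Theorem 1 applies unchanged with $k$ equal to the dimension of the affine hull of the priors. For these shifts, Theorem 2 therefore holds with $\alpha_2$ in place of $\alpha_K$. Their fast shifts have $V_T\asymp\sqrt T$, where ATLAS guarantees regret $O(T^{5/6})$. STAR attains this guarantee with $O(T^{5/12})$ queries.

## 5 Conclusion

This paper determined the minimax dynamic regret of online label shift under a gradient budget. The rate is the sum of the cost of estimating the priors and the cost of optimizing for them. The second cost is governed by the number of models that a path of priors can require, whose exponent is $1-2^{1-K}$.

The lower bound uses nonsmooth losses in dimension at least proportional to $Q$. Smooth or low-dimensional problems, including logistic regression, can be cheaper. Our constants grow rapidly with $K$. We also do not charge for storing or searching the pool, which uses more memory than ATLAS. We leave open the optimal regret when memory and queries are both limited.

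---

# Supplementary Material

Appendix A collects preliminaries, and Appendix B discusses related work. Appendices C, D and E prove the results of Sections 3.1, 3.2 and 3.3.

## A Preliminaries

We use three standard facts.

- **John's theorem [19].** For a nonempty compact convex set $A$ in a $k$-dimensional Euclidean space, there are a point $c$ and a centered ellipsoid $E$, possibly degenerate, with $c+E\subseteq A\subseteq c+kE$.
- **Subgradient descent [15].** Consider a convex function with subgradients of norm at most $1$ on a convex domain of diameter at most $1$. Among $s$ iterates of projected subgradient descent with step size $s^{-1/2}$, the best has error at most $s^{-1/2}$.
- **McDiarmid's inequality.** Suppose a function of $s$ independent variables changes by at most $c$ when one variable changes. Then it exceeds its mean by more than $x$ with probability at most $\exp(-2x^2/(sc^2))$.

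**Lemma 2.** *The function $M_K$ is nondecreasing in $V$, and the following hold.*

*(a) $1\le M_K(V,\epsilon)\le(1+V/\epsilon)^\beta$. For $\epsilon'\le\epsilon$, we have $M_K(V,\epsilon)\le M_K(V,\epsilon')\le(\epsilon/\epsilon')^KM_K(V,\epsilon)$.*

*(b) Equation (3) has a unique solution, and it is at least $Q^{-1/2}$. Moreover, $\alpha_K(V,Q)=O(\epsilon)$ if and only if $Q=\Omega(M_K(V,\epsilon)/\epsilon^2)$.*

*(c) If $V\le1$, then $M_K(V,\epsilon)\ge2^{-k}(1+V/\epsilon)^\beta$ and $\alpha_K(V,Q)\asymp Q^{-1/2}+(V^\beta/Q)^{1/(2+\beta)}$.*

*Proof.* Monotonicity and (a) follow by inspecting the terms of (2). The function $M_K(V,\epsilon)/\epsilon^2$ is continuous and decreases strictly from $\infty$ to $1$ on $(0,1]$. Together with (a), this gives (b).

For (c), put $L=1+V/\epsilon$, so that $1\le L\le2/\epsilon$. The $j$-th term of (2) is at least $2^{-k}L^{1-2^{-j}+(k-j)/2^{j+1}}$. With $i=k-j$, this exponent minus $\beta$ equals $2^{-j}(i/2+2^{-i}-1)$, which is nonnegative for every integer $i\ge0$. Equation (3) then reads $Q\alpha^2\asymp1+(V/\alpha)^\beta$, which gives the stated order. ∎

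## B Related Work and Discussion

**Online Label Shift.** Bai et al. [2] asked whether their dependence on $V_T$ is tight. Baby et al. [4] proved a matching statistical lower bound by adapting the argument of [6]. They also reduced adaptation to tracking the prior, and gave a low-switching method that reduces retraining in the supervised setting. Chen et al. [7] applied optimistic mirror descent to OLaS, and Qian et al. [8] replaced the ensemble by a wavelet-based restart rule. The term $\mathrm{Stat}$ in Theorem 4 follows from known techniques. Our contribution is the term $T\alpha_K(V,Q)$, in both directions.

**Parametric Optimization.** The closest geometric result is that of Giesen et al. [9]. They showed that $\Theta(\epsilon^{-1/2})$ solutions approximate a concave one-parameter problem, which corresponds to $K=2$. The term $j=0$ in (2) is the classical bound for approximating a convex body by a polytope [10, 11]. For $K\ge3$ and $V=1$, that bound is no better than the elementary count $1/\epsilon$, whereas Theorem 1 gives $\epsilon^{-\beta}$. We know of no earlier result with this exponent. Dong et al. [12] share gradient information across parameters when the objectives and the solution path are smooth. Theorem 3 limits such sharing for nonsmooth objectives.

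**Origin of the Techniques.** The cells in Appendix C use Minty's parametrization of monotone maps [13]. Pairing a cap with a polar region is familiar from polytope approximation [14]. Each block of our hard instance is a Nemirovski–Yudin function [15], and the oracle that reveals signs one at a time follows [16]. The sampling argument of Remark 3 is used in label-efficient learning [17]. The adaptive window in Lemma 1 is the rule of [18].

## C Omitted Proofs for Section 3.1

**Proof of Theorem 1.** Let $H\subset\mathbb R^K$ be the $k$-dimensional space of vectors with zero sum, and let $\pi$ be the orthogonal projection onto $H$. All priors lie in $\mu_1+H$. Let $\mathcal P\subseteq[0,1]^K$ be the closed convex hull of $r(\mathcal W)$. For $p\in\mathcal P$ and any $x\in\mathbb R^K$, write
$$
\operatorname{ex}(p,x)=\max_{q\in\mathcal P}\langle x,p-q\rangle\ge0.
$$
This agrees with the earlier definition when $p=r(w)$ and $x$ is a prior.

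Let $A_a=\{p\in\mathcal P:\operatorname{ex}(p,\nu_a)\le\epsilon\}$. This set is compact and convex and contains $r(w^a)$. By John's theorem, there are $c_a\in H$ and a centered ellipsoid $E_a\subset H$ with
$$
c_a+E_a\subseteq\pi A_a\subseteq c_a+kE_a.
$$
Let $s_{a,1}\ge\dots\ge s_{a,k}\ge0$ be the semi-axes of $E_a$. For $u\in H$, put $|u|_a=\max_{e\in E_a}\langle u,e\rangle$.

**Step 1: Perturbing a prior.** We claim that if $u\in H$ and $|u|_a\le\epsilon/(4k)$, then
$$
\operatorname{ex}(p,\nu_a+u)\le2\epsilon\quad\text{for all }p\in A_a, \tag{4}
$$
$$
\operatorname{ex}(q,\nu_a)\le\max\{\epsilon,\,2\operatorname{ex}(q,\nu_a+u)\}\quad\text{for all }q\in\mathcal P. \tag{5}
$$
Let $p_0$ minimize $\langle\nu_a,\cdot\rangle$ over $\mathcal P$. Take $q\in\mathcal P$ and put $\delta=\operatorname{ex}(q,\nu_a)=\langle\nu_a,q-p_0\rangle$. If $\delta\le\epsilon$, then $|\langle u,q-p_0\rangle|\le2k|u|_a\le\epsilon/2$. If $\delta>\epsilon$, the same bound applies to the point $p_0+(\epsilon/\delta)(q-p_0)\in A_a$. In both cases,
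$$
|\langle u,q-p_0\rangle|\le\tfrac12\max\{\epsilon,\delta\}.
$$
Thus $\langle\nu_a+u,q-p_0\rangle$ is always at least $-\epsilon/2$, and it is at most $3\epsilon/2$ for $q\in A_a$. This proves (4). It is at least $\delta/2$ when $\delta>\epsilon$, which proves (5).

**Step 2: Disjoint cells.** Fix $\rho>0$ and define subsets of $\mu_1+H$ by
$$
Z_a=\Big\{\nu_a+u-\rho g:\ u\in H,\ |u|_a\le\frac{\epsilon}{4k},\ \|u\|_2\le\rho,\ g\in c_a+\tfrac12E_a\Big\}.
$$
Suppose that $Z_a$ meets $Z_b$ for some $a<b$. Write the common point as $x-\rho g=x'-\rho g'$, with $x=\nu_a+u$ and $x'=\nu_b+u'$. Then $d=x-x'=\rho(g-g')$ lies in $H$, and $\langle d,g-g'\rangle\ge0$. For $p\in A_a$ and $p'\in A_b$, the definition of excess risk and (4) give
$$
\langle d,p-p'\rangle+\operatorname{ex}(p,x')+\operatorname{ex}(p',x)=\operatorname{ex}(p,x)+\operatorname{ex}(p',x')\le4\epsilon. \tag{6}
$$
We have $g+\frac12E_a\subseteq\pi A_a$ and $g'+\frac12E_b\subseteq\pi A_b$. We can therefore choose $p,p'$ such that
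$$
\langle d,p-p'\rangle=\langle d,g-g'\rangle+\tfrac12(|d|_a+|d|_b).
$$
By (6), it follows that $|d|_a+|d|_b\le8\epsilon$.

Now take $p=r(w^a)$ and any $p'\in A_b$. Since $\pi p-g\in(k+\frac12)E_a$ and $\pi p'-g'\in(k+\frac12)E_b$, we get $\langle d,p-p'\rangle\ge-(8k+4)\epsilon$. By (6), $\operatorname{ex}(p,x')\le8(k+1)\epsilon$. By (5) for the index $b$, $\operatorname{ex}(p,\nu_b)\le16K\epsilon$. This contradicts the hypothesis, so the cells are pairwise disjoint.

**Step 3: Comparing volumes.** Write $\rho=\epsilon\tau$ and
$$
\phi_\tau(s)=\min\{1,1/(\tau s)\}+s,\qquad \phi_\tau(0)=1.
$$
Work in the principal axes of $E_a$. The allowed vectors $u$ contain a box with half-sides $k^{-1/2}\min\{\rho,\epsilon/(4ks_{a,l})\}$. The set $\frac\rho2E_a$ contains a box with half-sides $\rho s_{a,l}/(2\sqrt k)$. Adding the two boxes gives
$$
\operatorname{vol}_k(Z_a)\ge\Big(\frac{\rho}{2k^{3/2}}\Big)^k\prod_{l=1}^k\phi_\tau(s_{a,l}).
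$$
Also, $Z_a$ lies within Euclidean distance $(1+\sqrt K)\rho$ of $\nu_a$.

The priors can be covered by at most $1+V_T/\rho$ balls of radius $\rho$: walk along the path and start a new ball whenever the current one is left. They also all lie within distance $2$ of $\mu_1$, which we use when $\rho=1$. Put $L=1+V_T/\epsilon$. Since the cells are disjoint, there is a constant $C$, depending only on $K$, such that
$$
\sum_{a=1}^m\prod_{l=1}^k\phi_\tau(s_{a,l})\le\frac{CL}{\tau}\quad(0<\tau\le L),\qquad
\sum_{a=1}^m\prod_{l=1}^k\phi_{1/\epsilon}(s_{a,l})\le C. \tag{7}
$$

**Step 4: Choosing the scales.** We use three elementary bounds:
$$
\phi_\tau(s)\ge s,\qquad \phi_\tau(s)\ge1\ \text{ if }s\le1/\tau,\qquad \phi_{1/\epsilon}(s)\ge\sqrt\epsilon.
$$
Fix $j\in\{0,\dots,k\}$ and set
$$
\lambda=\big(L\epsilon^{(k-j)/2}\big)^{2^{-j}},\qquad \tau_l=\lambda^{2^l}\quad(0\le l\le j).
$$
Then $\tau_0\cdots\tau_{l-1}=\tau_l/\lambda$ and $\tau_l\le\max\{1,\tau_j\}\le L$.

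Define the *type* of $a$ as the least $l\in\{0,\dots,j-1\}$ with $s_{a,l+1}\le1/\tau_l$, or as $j$ if there is none. An index of type $l$ satisfies $s_{a,1}\cdots s_{a,l}\ge\lambda/\tau_l$.

For type $l<j$, all remaining semi-axes are at most $1/\tau_l$. The product in (7) at $\tau=\tau_l$ is therefore at least $\lambda/\tau_l$. Hence at most $CL/\lambda$ indices have this type.

For type $j$, the product at $\tau=1/\epsilon$ is at least $(\lambda/\tau_j)\epsilon^{(k-j)/2}=\lambda/L$. Again there are at most $CL/\lambda$ such indices.

Thus $m\le KCL/\lambda$, and $L/\lambda$ is the $j$-th term of (2). Minimizing over $j$ completes the proof. ∎

## D Omitted Proofs for Section 3.2

### D.1 Proof of Theorem 2

Base-learner $i$ starts at most $T/b_i\le Q_i/4^i$ runs, so it makes at most $Q_i$ queries. Both choices of budgets satisfy $\sum_iQ_i\le Q$.

Condition on the hints and put $e_t=\|h_t-\mu_t\|_1$. Let $g_t$ be the least excess risk under $\mu_t$ of a model in the pool at round $t$, with $g_t=1$ for an empty pool. For every $w$ in the pool,
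$$
\langle\mu_t,r(w_t)-r(w)\rangle\le\langle\mu_t-h_t,r(w_t)-r(w)\rangle\le e_t.
$$
Hence $\operatorname{ex}(w_t,\mu_t)\le g_t+e_t$.

**Counting bad rounds.** Call round $t$ *$i$-bad* if $e_t\le2^{-i}$ and $g_t>32K2^{-i}$. Fix $i$. Let $t_q$ be the round that base-learner $i$ draws from its $q$-th epoch, and let $w^q$ be the resulting model. For the analysis, complete any run left unfinished at time $T$.

Let $U_q$ consist of the rounds $t$ in epoch $q$ such that
$$
e_t\le2^{-i}\quad\text{and}\quad \operatorname{ex}(w^{q'},\mu_t)>32K2^{-i}\ \text{ for all }q'\le q-2.
$$
These earlier models are in the pool throughout epoch $q$, so $U_q$ contains every $i$-bad round of the epoch. The set $U_q$ is independent of $t_q$. For a complete epoch, it follows that $\mathbb E|U_q|=b_i\Pr[t_q\in U_q]$.

If $t_q\in U_q$, then $\operatorname{ex}(w^q,\mu_{t_q})\le2^{-i}+e_{t_q}\le2^{1-i}$. The even epochs with $t_q\in U_q$ therefore give a sequence satisfying the hypothesis of Theorem 1 with $\epsilon=2^{1-i}$. The same holds for the odd epochs. An incomplete final epoch contributes at most $b_i$ rounds. By Lemma 2(a),
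$$
\mathbb E[\#\{i\text{-bad rounds}\}]=O\big(b_iM_K(V_T,2^{-i})\big). \tag{8}
$$

**Summing over base-learners.** Fix an integer $J$ with $0\le J\le I$. If $g_t>0$, there is an integer $i\ge1$ with $32K2^{-i}<g_t\le64K2^{-i}$. Either $i>J$, or $e_t>2^{-i}$, or $i\le J$ and round $t$ is $i$-bad. Thus
$$
g_t\le64K\Big(2^{-J}+e_t+\sum_{i=1}^J2^{-i}\mathbf 1\{t\text{ is }i\text{-bad}\}\Big).
$$
Sum over $t$, and use (8) with $b_i\le1+4^iT/Q_i$. The constant term in $b_i$ contributes at most a constant times
$$
\sum_{i\ge1}2^{-i}M_K(V_T,2^{-i})\le(1+V_T)\sum_{i\ge1}2^{-i(1-\beta)}=O(1+V_T).
$$
Averaging over the hints gives
$$
\mathbb E[\mathrm{Reg}_T]=O\Big(1+V_T+\sum_t\mathbb Ee_t+T2^{-J}+T\sum_{i=1}^J\frac{2^iM_K(V_T,2^{-i})}{Q_i}\Big). \tag{9}
$$

**Tuning.** For known $V$, put $\alpha=\alpha_K(V,Q)$ and $J=I$. Then $2^{-J}\le2\alpha$, and $M_K(V_T,2^{-i})\le Q\alpha^2$ for $i\le J$. The last sum in (9) is at most $4\alpha^2\sum_{i=1}^I2^{(i+I)/2}\le14\alpha$.

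For unknown $V_T$, put $\alpha=\alpha_K(V_T,Q)$ and $J=\max\{0,\lfloor\log_2(1/(\alpha\sqrt I))\rfloor\}$. Since $\alpha\ge Q^{-1/2}$, we have $J\le I$. Also $2^{-J}\le2\alpha\sqrt I$. The last sum in (9) is either empty or at most $I\alpha^22^{J+1}\le2\alpha\sqrt I$. ∎

### D.2 Proof of Lemma 1

Choose $h_1$ arbitrarily. For $1\le m<t$, let $q_{t,m}$ be the empirical distribution of $f_0(x)$ over rounds $t-m,\dots,t-1$. Put $z_{t,m}=C_{f_0}^{-1}q_{t,m}$. Its mean is the average prior over those rounds, so
$$
\|\mathbb Ez_{t,m}-\mu_t\|_2\le B_{t,m}:=\sum_{s=t-m+1}^t\|\mu_s-\mu_{s-1}\|_1,\qquad
\mathbb E\|z_{t,m}-\mathbb Ez_{t,m}\|_2\le\frac1{\sigma\sqrt{nm}}.
$$
Projection onto $\Delta_K$ does not increase the Euclidean distance to $\mu_t$, and passing to $\ell_1$ costs a factor $\sqrt K$.

**Known variation.** Let $m=\min\{T,\lceil(T/(V\sqrt n))^{2/3}\rceil\}$, with $m=T$ if $V=0$. Put $m_t=\min\{m,t-1\}$, and let $h_t$ be the projection of $z_{t,m_t}$. The claim follows from
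$$
\sum_{t=2}^T\Big(B_{t,m_t}+\frac1{\sqrt{nm_t}}\Big)\le mV+\frac T{\sqrt{nm}}+2\sqrt{\frac Tn}=O(\mathrm{Stat}(T,V,n)). \tag{10}
$$

**Unknown variation.** Put $\delta_m=(1+\sqrt{3\ln T})/(\sigma\sqrt{nm})$. Changing one sample moves $z_{t,m}$ by at most $\sqrt2/(\sigma nm)$. By McDiarmid's inequality and a union bound, with probability at least $1-1/T$ we have $\|z_{t,m}-\mathbb Ez_{t,m}\|_2\le\delta_m$ for all $t,m$. The complementary event contributes at most $2$ to the expected total error.

In round $t$, take the longest initial sequence $m=1,2,\dots$ for which the closed balls with centers $z_{t,m}$ and radii $2\delta_m$ have a common point. Let $h_t$ be the projection of such a point.

Work on the event above, and let $m^*<t$ be the largest $m$ with $B_{t,m}\le\delta_m$. Since $B_{t,m}$ is nondecreasing and $\delta_m$ is decreasing, the first $m^*$ balls contain $\mu_t$. The Euclidean error is therefore at most $4\delta_{m^*}$. For $m\le m^*$ we have $\delta_m\ge\delta_{m^*}$. For $m>m^*$ we have $B_{t,m}>\delta_{m^*+1}\ge\delta_{m^*}/\sqrt2$. If $m^*$ does not exist, the error is at most $3\delta_1+B_{t,1}\le4B_{t,1}$.

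In every case, the error is at most $6\min_{m<t}(B_{t,m}+\delta_m)$. Now apply (10) with $V=V_T$. ∎

## E Omitted Proofs for Section 3.3

### E.1 The Path of Priors

Given $\epsilon$ and positive integers $n_1,\dots,n_k$, consider the grid points $a\in\prod_l\{0,\dots,n_l-1\}$. Define
$$
\theta(a)=\epsilon(n_1a_1,\dots,n_ka_k),\qquad \mu(a)=\big(\theta(a),\,1-\|\theta(a)\|_1\big).
$$

**Lemma 3.** *For all $V\ge0$ and $0<\epsilon\le1$, one can choose $n_1,\dots,n_k$ such that the vectors $\mu(a)$ lie in $\Delta_K$, can be listed with total variation at most $V$, and number $\Omega(M_K(V,\epsilon))$. If $2k\epsilon<V\le2$, they number at least $2^{-k}(V/(2k\epsilon))^\beta$.*

*Proof.* If $k\epsilon>1$ or $V\le2k\epsilon$, then $M_K(V,\epsilon)\le\max\{k^{k/2},3k\}$, and we take every $n_l=1$.

Otherwise, put $N=(k\epsilon)^{-1/2}\ge1$. For real $p\ge1$, set
$$
\bar n_l=\min\{p^{2^{l-1}},N\},\qquad \bar m=\bar n_1\cdots\bar n_k.
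$$
The product $p\bar m$ increases continuously from $1$ to $\infty$. Choose $p$ so that $p\bar m=V/(2k\epsilon)$, and let $n_l=\lfloor\bar n_l\rfloor$. Then $\|\theta(a)\|_1\le k\epsilon N^2=1$, and the grid has at least $2^{-k}\bar m$ points.

We have $\bar n_l\le p\,\bar n_1\cdots\bar n_{l-1}$. Indeed, the right side is at least $N$ if an earlier factor equals $N$, and it equals $p^{2^{l-1}}$ otherwise.

List the grid in back-and-forth order, with the first coordinate moving fastest. Consecutive points then differ by one in a single coordinate. Coordinate $l$ changes $(n_l-1)n_{l+1}\cdots n_k$ times, and each change moves the prior by $2\epsilon n_l$ in $\ell_1$. The total variation is at most
$$
2\epsilon\sum_{l=1}^k\bar n_l\cdot(\bar n_l\bar n_{l+1}\cdots\bar n_k)\le2k\epsilon\,p\bar m=V.
$$

Let $j$ be the number of indices $l$ with $p^{2^{l-1}}\le N$. Then
$$
\bar m=p^{2^j-1}N^{k-j}=\Big(\frac V{2k\epsilon}\Big)^{1-2^{-j}}N^{(k-j)2^{-j}}.
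$$
Since $V/\epsilon>2$, this is at least a constant times the $j$-th term of (2). If $V\le2$, the solution is $p=(V/(2k\epsilon))^{2^{-k}}$. It satisfies $p^{2^{k-1}}\le N$, so $j=k$. ∎

### E.2 Proof of Theorem 3

**Lemma 4.** *Let $\mathcal G$ consist of the first $m\le T$ grid points in the list of Lemma 3. Hold each of their priors for $\lfloor T/m\rfloor$ rounds, in order, and keep the last one until time $T$. Every learner with $Q$ queries has an instance with these priors and identity confusion matrix on which*
$$
\mathbb E[\mathrm{Reg}_T]\ge\frac{T\min\{\epsilon,\sqrt{m/Q}\}}{72\sqrt{k+4}}.
$$

*Proof.* **The instance.** Let $D=\lceil4Q/m\rceil$. Draw independent uniform signs $\xi_{a,j}$ for $a\in\mathcal G$ and $1\le j\le D$. For $u\in[0,1]^k$ and $v$ in the unit ball of $\mathbb R^{mD}$, define
$$
\psi_a(u)=\langle\theta(a),u\rangle-\frac\epsilon2\|a\|_2^2,\qquad
F(u,v)=\max_{a\in\mathcal G,\ j\le D}\{\psi_a(u)+\xi_{a,j}v_{a,j}\}.
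$$
Put $\kappa=3\sqrt{k+4}$, $w=(u,v)/\sqrt{k+4}$ and $u_K=0$. The class risks are
$$
R^y(w)=\big(F(u,v)-u_y+3\big)/\kappa.
$$

These functions are convex, and their domain has diameter $1$. Since $\epsilon\|a\|_2^2\le\|\theta(a)\|_1\le1$, we have $F-u_y\in[-\frac52,2]$, so $R^y\in[0,1]$. Each affine piece of $F-u_y$ has gradient norm at most $\sqrt3$ in $(u,v)$. The corresponding piece of $R^y$ therefore has gradient norm at most $1$ in $w$.

To realize these risks as an OLaS instance, take $x=y$ and $f_0(x)=x$. Use the scores $f(w,x)=\mathbf 1-r(w)$ and the hinge loss $\ell(z,y)=\max\{0,1-z_y\}$. The online samples are independent of the signs.

**Excess risk.** Let $\gamma=\min\{\epsilon/2,D^{-1/2}\}$. Under $\mu(a)$, the risk multiplied by $\kappa$ equals $F(u,v)-\psi_a(u)$ plus a constant. This difference is always at least $\max_j\xi_{a,j}v_{a,j}$.

Consider the feasible point with $u_l=a_l/n_l$, with $v_{a,j}=-\gamma\xi_{a,j}$ for all $j$, and with all other coordinates of $v$ zero. At this point, every $b\ne a$ satisfies
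$$
\psi_b(u)-\psi_a(u)=-\frac\epsilon2\|a-b\|_2^2\le-\gamma.
$$
Hence $F-\psi_a=-\gamma$ there. It follows that, for every $w$,
$$
\kappa\operatorname{ex}(w,\mu(a))\ge\gamma+\max_{j\le D}\xi_{a,j}v_{a,j}. \tag{11}
$$

**Answering a query.** At $(u,v)$, order the pairs $(a,j)$ by decreasing $\psi_a(u)+|v_{a,j}|$, breaking ties by a fixed rule. Inspect their signs in this order. Stop at the first pair with $\xi_{a,j}v_{a,j}\ge0$, or when all pairs have been inspected.

At a pair with $\xi_{a,j}v_{a,j}\ge0$, the affine piece equals $\psi_a(u)+|v_{a,j}|$, which is at least every later piece. The maximum defining $F$ is therefore attained at an inspected pair. The oracle uses the first such pair to return values and subgradients for all $K$ classes. Its answer is determined by the query and the inspected signs.

Give the learner all inspected signs. The next pair to be inspected is always determined by information already revealed. Conditionally on that information, the uninspected signs remain independent and uniform. Each newly inspected sign ends the scan with probability at least $1/2$. A query thus reveals at most two new signs in expectation, and all queries together reveal at most $2Q$.

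**Regret.** Call $a$ *unfinished* if one of its $D$ signs is never inspected. The expected number of unfinished points is at least $m-2Q/D\ge m/2$.

Consider a round with prior $\mu(a)$. The probability that some sign of $a$ is still uninspected when $w_t$ is chosen is at least $\Pr[a\text{ is unfinished}]$. Given any such history, that sign satisfies $\xi_{a,j}v_{a,j}\ge0$ with probability at least $1/2$. By (11), the excess risk is then at least $\gamma/\kappa$. Averaged over the signs,
$$
\mathbb E[\mathrm{Reg}_T]\ge\frac T{2m}\cdot\frac m2\cdot\frac\gamma{2\kappa}=\frac{T\gamma}{8\kappa}.
$$
Some fixed choice of signs attains at least this average.

Finally, $D\le5Q/m$ if $m\le Q$, and $D\le4$ otherwise. In both cases $\gamma\ge\frac13\min\{\epsilon,\sqrt{m/Q}\}$. ∎

To prove Theorem 3, take $\epsilon=\alpha_K(V,Q)$. The hypothesis gives $M_K(V,\epsilon)\le(1+V)/\epsilon\le T$. By Lemma 3, we can apply Lemma 4 with
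$$
m=\min\Big\{T,\prod_ln_l\Big\}=\Omega(M_K(V,\epsilon))=\Omega(Q\epsilon^2).
$$
The regret is then $\Omega(T\epsilon)$. The priors do not depend on the signs, so revealing them does not affect the argument. ∎

### E.3 Proof of Theorem 4

The upper bound follows from Theorem 2 and Lemma 1. For the lower bound, either Theorem 3 applies or $T\alpha_K(V,Q)<1+V$. It therefore suffices to show that $\mathfrak R=\Omega(\mathrm{Stat}(T,V,n))$. We use the block argument of [4, 6].

Take $\mathcal W=[0,1]$, $R^1(w)=1-w$ and $R^2(w)=w$, with all other risks zero. Realize these risks as in Appendix E.2. Cut time into blocks of length $b$. In each block use the prior $(\frac12+\xi\delta,\frac12-\xi\delta,0,\dots,0)$, where $\xi$ is an independent uniform sign and $\delta\le1/4$. The variation is at most $4\delta T/b$, and it is zero if $b=T$. The excess risk is $2\delta(1-w)$ when $\xi=1$ and $2\delta w$ when $\xi=-1$.

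Before any decision, the learner has seen at most $n(b-1)$ samples from the current block. Each has Kullback–Leibler divergence at most $16\delta^2$ between the two signs. If $32n(b-1)\delta^2\le1$, Pinsker's inequality bounds the total variation distance between the two laws of the history by $1/2$. Each round then has expected excess risk at least $\delta/2$.

We make three choices of parameters.

- Taking $b=1$ and $\delta=V/(4T)$ gives regret at least $V/8$.
- Taking $b=T$ and $\delta=1/(8\sqrt{nT})$ gives at least $\sqrt{T/n}/16$.
- For $V>0$, put $b_0=(T/(V\sqrt n))^{2/3}$. If $1\le b_0\le T$, taking $b=\lceil b_0\rceil$ and $\delta=1/(8\sqrt{nb_0})$ gives at least $(VT^2/n)^{1/3}/16$. Otherwise $(VT^2/n)^{1/3}\le\max\{V,\sqrt{T/n}\}$.

Finally, with $b=T$ and $\delta=1/4$, the first round alone costs $1/4$ in expectation. ∎

### E.4 Discussion on Sharpness

**Number of models.** Inequality (11) holds for any $D$. Use the whole grid and take $D=\lfloor4/\epsilon^2\rfloor$, so that $\gamma=\epsilon/2$. A model with excess risk at most $\epsilon/(4\kappa)$ under $\mu(a)$ must have $|v_{a,j}|\ge\epsilon/4$ for every $j$. Hence $\sum_jv_{a,j}^2\ge3/16$. Since $\|v\|_2\le1$, one model serves at most five grid points. By Lemmas 2(a) and 3, the path requires $\Omega(M_K(V,\epsilon'))$ models at accuracy $\epsilon'=\epsilon/(4\kappa)$.

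**Many classes.** Let $V=1$ and $K\ge\log_2\log_2T+2$. Suppose a learner has worst-case regret at most $AT^{2/3}$, where $1\le A\le(\log T)^{O(1)}$. Run the construction with $k=\lceil\log_2\log_2T\rceil$, giving all unused classes zero prior and zero risk. Set $\epsilon=73A\sqrt{k+4}\,T^{-1/3}$.

For large $T$, we have $2k\epsilon<1$ and $(1/\epsilon)^{2^{-k}}\le2$. Lemma 3 then provides at least $m=\lceil2^{-k}/(4k\epsilon)\rceil$ points, and $m\le T$. Lemma 4 forces $\min\{\epsilon,\sqrt{m/Q}\}<\epsilon$. Therefore
$$
Q>\frac m{\epsilon^2}\ge\frac{1}{4k\,2^k\epsilon^3}\ge\frac{T}{(\log T)^{O(1)}}.
$$
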